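\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{{}^{C}\mathbb{D}^{\mu}_{0^{+}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{A Convex Orbit Theorem for Distributed-Order Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical driftless control system never leaves the orbit of its initial
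state. We study what replaces the orbit when the time derivative is a Caputo
derivative whose order is distributed over $(0,1)$ and the controls are
unconstrained. If the orders accumulate at one, then every driftless system with
affine vector fields, and in particular every driftless bilinear system, has a
reachable set whose closure is the closed convex hull of the classical orbit.
This holds for every horizon, and the relative interior of the hull is reached
exactly. The condition on the orders is also necessary: if they stay away from
one, then a fixed single-input system in dimension four has a reachable set with
non-convex closure. Under the same condition, we obtain an inner bound on the
reachable set of Lipschitz control-affine systems, a necessary and sufficient
controllability criterion for driftless Lipschitz systems on compact convex
invariant sets, and global optimality conditions.
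\end{abstract}

\noindent\textbf{Keywords:} distributed-order fractional calculus; reachable
sets; bilinear systems; convex hulls of orbits; global optimality.

\smallskip
\noindent\textbf{MSC:} 26A33; 93B03; 93B05; 49K21

\section{Introduction}

A distributed-order derivative is an average of fractional derivatives with
respect to their order. The notion is due to Caputo \cite{caputo}. It serves to
model processes that have no single scaling exponent, such as retarding and
ultraslow diffusion \cite{chechkin,kochubei}. Further applications are surveyed
in \cite{ding}.

The calculus of variations for these operators began with \cite{almeida}.
Nda\"{\i}rou and Torres then gave a weak maximum principle and, under concavity
assumptions, a sufficient optimality condition \cite{NT20}. They treated
constrained controls in \cite{NT21}. Their conditions have the same form as those
for a single fractional order \cite{bergounioux}, and their sensitivity estimates
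pass through a single intermediate order, supplied by the mean value theorem.
This leaves two basic questions. Which states can a distributed-order system
reach? Can it do something that no system of a single order can do?

For ordinary driftless systems, the first question is answered by the orbit
theorem \cite{agrachev,sussmann}: the reachable set is the orbit of the group
generated by the flows. The fractional controllability results that we know
concern linear systems, or nonlinear perturbations of controllable linear
systems: see, e.g., \cite{dingnieto,mozyrska}. They do not apply to a driftless
system with fewer inputs than states, whose linearization at rest is not
controllable. The work closest to ours is that of Alfonsi \cite{alfonsi}, who
showed that a Volterra equation with a completely monotone kernel preserves the
closed convex sets that are invariant for the equation without memory. This
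bounds the reachable set from outside, whatever the distribution of orders.

Here we determine when this bound is attained. We take unconstrained controls and
a finite measure $\mu$ of orders in $(0,1)$, and we write $\alpha^*$ for the
supremum of its support. Our main result (Theorems~\ref{thm:orbit} and
\ref{thm:dichotomy}) is the following.
\begin{quote}
\emph{The closure of the reachable set equals the closed convex hull of the
classical orbit, for all driftless systems with affine vector fields and all
initial states, if and only if $\alpha^*=1$.}
\end{quote}
For the continuous weights $\psi$ of \cite{NT20}, the condition $\alpha^*=1$ says
that $\psi$ does not vanish identically near one. It fails for every single order
in $(0,1)$ and for every finite positive combination of such orders. Thus the
second question has a positive answer. For instance, a transport equation on the
line, controlled by a spatially constant velocity, can steer a Dirac mass
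arbitrarily close to every probability measure exactly when $\alpha^*=1$.

For Lipschitz vector fields that are not affine, with or without drift, we prove
that convex hulls of orbits still bound the closure of the reachable set from
inside when $\alpha^*=1$. We do not determine the whole reachable set in that
generality. We do characterize controllability of driftless systems on compact
convex invariant sets (Theorem~\ref{thm:criterion}).

The mechanism is the following. When $\alpha^*=1$, the kernel of the integral
equation is unbounded but slowly varying at zero. By slow variation, a short pulse
moves the state along a classical trajectory. Since the kernel is unbounded, the
effect of the pulse then fades, and the state returns along the \emph{chord} of
that trajectory. Pulses nested at different scales produce all convex
combinations. When $\alpha^*<1$, the operator is sectorial, and this leads to an
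inequality that excludes some chords.

Section~\ref{sec:prelim} collects the facts on kernels and invariant sets that we
need. In Section~\ref{sec:main} we analyze short pulses, prove the convex orbit
theorem and its converse, and derive optimality conditions, with examples along
the way. Section~\ref{sec:conc} contains conclusions and open questions.

\section{Preliminaries}
\label{sec:prelim}

Let $\mu$ be a non-zero finite positive Borel measure on $(0,1)$ and let
$\alpha^*=\sup\operatorname{supp}\mu\in(0,1]$. The setting of \cite{NT20} is
$d\mu=\psi(\alpha)d\alpha$, while a Dirac mass gives a single order. We write
$(f*g)(t)=\int_0^tf(t-s)g(s)ds$ and
\[
k(t)=\int\frac{t^{-\alpha}}{\Gamma(1-\alpha)}\,d\mu(\alpha),\qquad
\nu(t)=-k'(t),\qquad \Psi(s)=\int s^{\alpha}\,d\mu(\alpha).
\]

\begin{Definition}[See \cite{caputo,kochubei}]
The Caputo derivative of $x$ with order distributed by $\mu$ is
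\[
\DD x=\frac{d}{dt}\,k*\bigl(x-x(0)\bigr).
\]
For absolutely continuous $x$, it equals
$k*x'=\int{}^{C}D^{\alpha}_{0^+}x\,d\mu(\alpha)$ almost everywhere.
\end{Definition}

The following properties are standard.

\begin{Lemma}
\label{lem:kernel}
There is a locally integrable, completely monotone function $\ell$ with Laplace
transform $1/\Psi$. Put $\Lambda(t)=\int_0^t\ell$. Then:
\begin{itemize}
\item[(a)] $k*\ell=1$, the function $\ell$ is strictly decreasing, and
$\ell(0^+)=\infty$;
\item[(b)] for each $\lambda>0$ there is $r_\lambda\geq0$ with
$\int_0^\infty r_\lambda=1$ and $r_\lambda+\lambda\,\ell*r_\lambda=\lambda\ell$;
\item[(c)] as $t\to0^+$, one has $t\ell(t)/\Lambda(t)\to\alpha^*$ and
$\ell(ct)/\ell(t)\to c^{\alpha^*-1}$ for every $c>0$.
\end{itemize}
\end{Lemma}

\begin{proof}
The function $\Psi$ is a complete Bernstein function. Hence $1/\Psi$ and
$\lambda/(\lambda+\Psi)$ are Stieltjes functions \cite[Theorem~7.3]{schilling}.
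They vanish at infinity, so they are the Laplace transforms of completely
monotone functions $\ell$ and $r_\lambda$. The identities in (a) and (b) follow by
taking transforms, since $k$ has transform $\Psi(s)/s$ and $\Psi(0^+)=0$. By
dominated convergence, $\ell(0^+)=\lim_{s\to\infty}s/\Psi(s)=\infty$. A
non-constant completely monotone function is strictly decreasing.

As $s\to\infty$, the probability measure $s^\alpha d\mu/\Psi(s)$ concentrates at
$\alpha^*$, so $\Psi(cs)/\Psi(s)\to c^{\alpha^*}$. Karamata's Tauberian theorem
gives $\Lambda(t)\sim1/(\Gamma(1+\alpha^*)\Psi(1/t))$ as $t\to0^+$, and the
monotone density theorem then gives (c) \cite[Section~1.7]{bingham}.
\end{proof}

Fix $T>0$ and globally Lipschitz vector fields $f_0,\dots,f_m$ on $\R^n$. Write
$F(x)v=\sum_{i=1}^mv_if_i(x)$. We consider the control system
\begin{equation}
\tag{CS}\label{cs}
\DD x(t)=f_0(x(t))+F(x(t))u(t),\quad t\in[0,T],\qquad x(0)=x_0,
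\end{equation}
where $u\in PC$, that is, $u:[0,T]\to\R^m$ is piecewise continuous. Each control
is bounded, but no common bound is imposed. By Lemma~\ref{lem:kernel}(a), the
integral form of \eqref{cs} is
\begin{equation}
\label{volterra}
x=x_0+\ell*\bigl(f_0(x)+F(x)u\bigr),
\end{equation}
and a trajectory is a continuous solution of \eqref{volterra}.

In the norm $\sup_t e^{-\beta t}|x(t)|$, convolution with $\ell$ has norm at most
$1/\Psi(\beta)$, which tends to zero as $\beta\to\infty$. Therefore
\eqref{volterra} has a unique solution $x(\cdot\,;x_0,u)$. By the same estimate,
trajectories converge uniformly when the initial states converge and the controls
converge in $L^1$ while staying uniformly bounded. The reachable set is
\[
\cR_T(x_0)=\{x(T;x_0,u):u\in PC\}.
\]

\begin{Definition}[See \cite{agrachev,sussmann}]
For $v\in\R^m$, let $e^{Fv}$ be the time-one map of the ordinary equation
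$\dot x=F(x)v$. Let $\cG$ be the group of finite compositions of these maps. The
\emph{classical orbit} of $y$ is $\cO(y)=\{G(y):G\in\cG\}$. A set is
\emph{invariant} if it contains the orbit of each of its points.
\end{Definition}

The next lemma is a controlled version of the invariance theorem of
\cite{alfonsi}. We include a short proof, based on the positivity of $r_\lambda$
as in the theory of completely positive kernels \cite{clement}.

\begin{Lemma}[Invariance of convex sets]
\label{lem:inv}
Let $f_0=0$ and let $K$ be closed, convex and invariant. Then every trajectory
that starts in $K$ remains in $K$.
\end{Lemma}

\begin{proof}
Put $g=F(x)u$ and $d(t)=\dist(x(t),K)$. From $x-x_0=\ell*g$ and
Lemma~\ref{lem:kernel}(b),
\[
x=(1-1*r_\lambda)\,x_0+r_\lambda*(x+g/\lambda).
\]
Let $p(t)$ be the projection of $x(t)$ on $K$. Since $e^{Fu(t)/\lambda}(p(t))\in K$,
the point $p+F(p)u/\lambda$ lies within $c/\lambda^2$ of $K$. Here $c$ does not
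depend on $t$ or on $\lambda\geq1$. Enlarging $c$, we get
\[
\dist(x+g/\lambda,K)\leq d+q/\lambda,\qquad q=c\,d+c/\lambda.
\]
The distance to $K$ is a convex function, so $d\leq r_\lambda*(d+q/\lambda)$ by
Jensen's inequality. Applying the positive operator $w\mapsto w+\lambda\ell*w$
gives $d+\lambda\ell*d\leq\lambda\ell*d+\ell*q$, that is, $d\leq\ell*q$. Letting
$\lambda\to\infty$, we obtain $d\leq c\,\ell*d$. The weighted norm estimate now
gives $d=0$.
\end{proof}

\section{Main Results}
\label{sec:main}

We write $\conv$, $\inte$ and $\ri$ for the convex hull, the interior and the
relative interior. Sections~\ref{sub:pulses} and \ref{sub:orbit} treat the case
$\alpha^*=1$. Section~\ref{sub:rigid} shows that this hypothesis is necessary, and
Section~\ref{sub:opt} deals with optimal control.

\subsection{Sensitivity to short pulses}
\label{sub:pulses}

Throughout this subsection, $\alpha^*=1$. Lemma~\ref{lem:kernel}(c) becomes
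\begin{equation}
\label{slow}
\frac{\ell(c\delta)}{\ell(\delta)}\to1
\quad\text{and}\quad
\frac{\Lambda(\delta)}{\delta\ell(\delta)}\to1
\qquad(\delta\to0^+).
\end{equation}

\begin{Definition}
A \emph{scheme} $P$ is built by finitely many applications of the rules below. It
carries a Lipschitz map $\Phi_P:\R^n\to\R^n$ and, for each $\delta>0$, a step
control $u^P_\delta$ that vanishes outside $[0,\delta)$.
\begin{itemize}
\item[(S1)] Each $v\in\R^m$ is a scheme. Its map is $e^{Fv}$ and its control
equals $v/(\delta\ell(\delta))$ on $[0,\delta)$.
\item[(S2)] If $P$ and $Q$ are schemes, so is their concatenation. Its map is
$\Phi_Q\circ\Phi_P$ and its control is
$u^P_{\delta/3}(t)+u^Q_{\delta/3}(t-2\delta/3)$.
\item[(S3)] If $P$ is a scheme and $\theta\in(0,1]$, then $\theta P$ is a scheme.
Its map is $(1-\theta)\mathrm{Id}+\theta\Phi_P$. Its control is $u^P_{\delta'}$,
where $\delta'\in(0,\delta]$ is defined by $\ell(\delta')=\ell(\delta)/\theta$.
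\end{itemize}
Two schemes have the same \emph{shape} if they differ only in the weights
$\theta$. Convergence and continuity of schemes refer to a fixed shape, with the
weights varying in $(0,1]$.
\end{Definition}

The number $\delta'$ exists by Lemma~\ref{lem:kernel}(a). For fixed $\delta$, the
values and the switching times of $u^P_\delta$ depend continuously on the weights.
They do not depend on the vector fields. By induction,
\begin{equation}
\label{L1}
\|u^P_\delta\|_{L^1}\leq C_P/\ell(\delta)\to0\qquad(\delta\to0^+).
\end{equation}

\begin{Lemma}[Convex combinations]
\label{lem:comb}
Let $G_0,\dots,G_N\in\cG$. For $p_i>0$ with $\sum p_i=1$, there is a scheme $P(p)$,
depending continuously on $p$, whose map is $\sum_ip_iG_i$.
\end{Lemma}

\begin{proof}
By (S1) and (S2), every element of $\cG$ is the map of a scheme. For $N\geq1$, put
$\theta=1-p_N$ and $\Phi'=\sum_{i<N}(p_i/\theta)G_i$. Then
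\[
\sum_{i=0}^Np_iG_i
=\bigl((1-\theta)\mathrm{Id}+\theta\,\Phi'\circ G_N^{-1}\bigr)\circ G_N,
\]
and the result follows by induction on $N$.
\end{proof}

\begin{Lemma}[Effect of a scheme]
\label{lem:pulse}
For each scheme $P$ and each $b\in\R^n$, there is a constant $M(P,b)$ with the
following property. Let $\delta_j\to0^+$ and $P_j\to P$. Let $b_j$ and $x_j$ be
continuous functions on $[0,\delta_j]$ such that $\sup|b_j-b|\to0$ and
\[
x_j=b_j+\ell*g_j,\qquad g_j=F(x_j)u^{P_j}_{\delta_j}.
\]
Extend $g_j$ by zero. Then
\begin{gather}
\limsup_{j\to\infty}\ \sup_{t\geq0}\,(\ell*|g_j|)(t)\leq M(P,b),\label{p1}\\
\ell(\delta_j)\int_0^{\delta_j}g_j\,dt\longrightarrow\Phi_P(b)-b,\label{p2}\\
\sup_{2\delta_j\leq t\leq3\delta_j}
\bigl|b+(\ell*g_j)(t)-\Phi_P(b)\bigr|\longrightarrow0.\label{p3}
\end{gather}
\end{Lemma}

\begin{proof}
We first note that \eqref{p1} and \eqref{p2} imply \eqref{p3}. Indeed,
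$\ell(\delta_j)\int|g_j|\leq(\ell*|g_j|)(\delta_j)$ is bounded. Moreover, by
\eqref{slow} and monotonicity, $\ell(t-s)/\ell(\delta_j)\to1$ uniformly for
$s\in[0,\delta_j]$ and $t\in[2\delta_j,3\delta_j]$. We now prove \eqref{p1} and
\eqref{p2} by induction on the construction of the scheme.

\emph{Rule (S1).} For $s\in(0,1]$, put $X_j(s)=x_j(\delta_js)$ and
$\ell_j(s)=\ell(\delta_js)/\ell(\delta_j)\geq1$. Then
\[
X_j(s)=b_j(\delta_js)+\bigl(\ell_j*F(X_j)v\bigr)(s),
\]
and $\int_0^1(\ell_j-1)\to0$ by \eqref{slow}. Hence
\[
\sup_{s\leq1}\Bigl|X_j(s)-b-\int_0^sF(X_j)v\Bigr|\leq o(1)\,(1+\|X_j\|_\infty).
\]
Let $\dot X=F(X)v$ with $X(0)=b$. The ordinary Gronwall inequality gives
$\|X_j-X\|_\infty\leq o(1)(1+\|X_j\|_\infty)$, so $X_j\to X$ uniformly. Thus
\eqref{p1} holds with $M=\max_{[0,1]}|F(X)v|$; note that $\ell*|g_j|$ does not
increase after $\delta_j$. The left side of \eqref{p2} is $\int_0^1F(X_j)v$, which
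tends to $X(1)-b$.

\emph{Rule (S2).} On $[0,\delta_j/3]$ we apply the induction hypothesis for $P$. By
\eqref{p3} for $P$, the function $x_j(2\delta_j/3+\cdot)$ satisfies the equation for
$Q_j$ on $[0,\delta_j/3]$, with a forcing term that tends uniformly to $\Phi_P(b)$.
The hypothesis for $Q$ then gives \eqref{p1} with $M(P,b)+M(Q,\Phi_P(b))$. Since
$\ell(\delta_j)/\ell(\delta_j/3)\to1$, the limit in \eqref{p2} is
\[
\bigl(\Phi_P(b)-b\bigr)+\bigl(\Phi_Q(\Phi_P(b))-\Phi_P(b)\bigr)
=\Phi_Q(\Phi_P(b))-b.
\]

\emph{Rule (S3).} We apply the hypothesis for $P$ on $[0,\delta_j']$, outside of
which $g_j$ vanishes. The bound \eqref{p1} is unchanged. Since
$\ell(\delta_j)=\theta_j\ell(\delta_j')$, the limit in \eqref{p2} is
$\theta(\Phi_P(b)-b)$.
\end{proof}

Given $u\in PC$, a scheme $P$ and $\delta<T/2$, we define
\[
u^{P,\delta}(t)=
\begin{cases}
u(t),&0\leq t<T-2\delta,\\
u^P_\delta(t-T+2\delta),&T-2\delta\leq t\leq T.
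\end{cases}
\]

\begin{Lemma}[The perturbed end-point]
\label{lem:end}
Let $\delta_j\to0^+$, $P_j\to P$ and $x_{0,j}\to x_0$. Then the trajectories
$x_j=x(\cdot\,;x_{0,j},u^{P_j,\delta_j})$ are uniformly bounded, and
$x_j(T)\to\Phi_P(x(T;x_0,u))$.
\end{Lemma}

\begin{proof}
Put $b=x(T;x_0,u)$, $t_j=T-2\delta_j$ and $\bar x_j=x(\cdot\,;x_{0,j},u)$. Then
$\bar x_j\to x(\cdot\,;x_0,u)$ uniformly, and $x_j=\bar x_j$ on $[0,t_j]$. Let
$\tilde f_0$ be a bounded Lipschitz field that equals $f_0$ for
$|x|\leq R:=|b|+M(P,b)+1$. Let $\tilde x_j$ solve the equation of $x_j$ with $f_0$
replaced by $\tilde f_0$ after time $t_j$. For $0\leq s\leq2\delta_j$, we have
\[
\tilde x_j(t_j+s)=b_j(s)+(\ell*g_j)(s),\qquad
g_j(s)=F(\tilde x_j(t_j+s))\,u^{P_j}_{\delta_j}(s),
\]
where
\[
b_j(s)=\bar x_j(t_j+s)+\int_{t_j}^{t_j+s}\ell(t_j+s-t)
\bigl[\tilde f_0(\tilde x_j)-f_0(\bar x_j)-F(\bar x_j)u\bigr](t)\,dt.
\]
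The bracket is bounded uniformly in $j$, so $b_j\to b$ uniformly. By \eqref{p1},
$|\tilde x_j|\leq R$ on $[t_j,T]$ for large $j$, and then $\tilde x_j=x_j$ by
uniqueness. The limit of $x_j(T)$ is given by \eqref{p3} at $2\delta_j$.
\end{proof}

\begin{Lemma}[From approximate to exact]
\label{lem:cover}
Let $y\in\cR_T(x_0)$ and let $A$ be an affine subspace containing $\cR_T(x_0)$. Let
$B$ be a closed ball of $A$ with center $w$ and radius $r>0$. If there is a
continuous family of schemes $P(w')$, $w'\in B$, with
$|\Phi_{P(w')}(y)-w'|\leq r/2$, then $w\in\cR_T(x_0)$.
\end{Lemma}

\begin{proof}
Write $y=x(T;x_0,u)$. The map $Y_\delta(w')=x(T;x_0,u^{P(w'),\delta})$ is continuous
from $B$ to $A$. By Lemma~\ref{lem:end} and the compactness of $B$, we have
$|Y_\delta(w')-w'|\leq r$ on $B$ for small $\delta$. By Brouwer's theorem, the map
$w'\mapsto w+w'-Y_\delta(w')$ has a fixed point in $B$. At that point,
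$Y_\delta=w$.
\end{proof}

\subsection{The convex orbit theorem}
\label{sub:orbit}

\begin{Theorem}[Convex orbit theorem for \eqref{cs}]
\label{thm:orbit}
Let $\alpha^*=1$ and $T>0$, and let $f_0,\dots,f_m$ be globally Lipschitz.
\begin{itemize}
\item[(a)] Let $u\in PC$ and let $\Phi$ be a convex combination of elements of
$\cG$. There are controls $u^\delta\in PC$, equal to $u$ on $[0,T-2\delta)$ and
converging to $u$ in $L^1$, such that
\[
x(T;x_0,u^\delta)\longrightarrow\Phi\bigl(x(T;x_0,u)\bigr)\qquad(\delta\to0^+),
\]
locally uniformly in $x_0$.
\item[(b)] For every $y\in\cR_T(x_0)$,
\[
\conv\cO(y)\subset\overline{\cR_T(x_0)}
\qquad\text{and}\qquad
\inte\conv\cO(y)\subset\cR_T(x_0).
\]
\item[(c)] If $f_0=0$ and $f_1,\dots,f_m$ are affine, then
\[
\ri\conv\cO(x_0)\ \subset\ \cR_T(x_0)\ \subset\
\overline{\cR_T(x_0)}=\overline{\conv}\,\cO(x_0).
\]
\end{itemize}
\end{Theorem}

\begin{proof}
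By Lemma~\ref{lem:comb}, $\Phi=\Phi_P$ for some scheme $P$. Take
$u^\delta=u^{P,\delta}$. Then (a) follows from Lemma~\ref{lem:end} and \eqref{L1},
and it implies the first inclusion in (b).

Let $A$ be an affine subspace that contains $\cR_T(x_0)$ and $\cO(y)$, and let $w$
be interior to $\conv\cO(y)$ relative to $A$. There are $G_0,\dots,G_N\in\cG$ such
that $w$ is interior, relative to $A$, to the convex hull of the points $G_i(y)$.
Then $w=\sum p_i^0G_i(y)$ with $\sum p_i^0=1$ and all $p_i^0>0$. The affine map
$p\mapsto\sum p_iG_i(y)$ sends the hyperplane $\sum p_i=1$ onto $A$. It therefore
has an affine right inverse $w'\mapsto p(w')$ with $p(w)=p^0$. The components of
$p(w')$ are positive on a small ball around $w$, so Lemmas~\ref{lem:comb} and
\ref{lem:cover} give $w\in\cR_T(x_0)$. With $A=\R^n$, this completes (b).

In case (c), the elements of $\cG$ are affine maps. Hence
$\overline{\conv}\,\cO(x_0)$ is invariant, and it contains $\cR_T(x_0)$ by
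Lemma~\ref{lem:inv}. The zero control shows that $x_0\in\cR_T(x_0)$. We conclude by
applying the previous paragraph with $y=x_0$ and with $A$ the affine hull of
$\cO(x_0)$.
\end{proof}

\begin{Remark}
In (c), the closure of the reachable set depends neither on $T$ nor on $\mu$, as
long as $\alpha^*=1$. No rank condition is assumed. The amplitudes of the controls
do depend on $\mu$, and they can be very large. For $d\mu=d\alpha$, one has
$\ell(t)\sim\ln(1/t)$, and rule (S3) replaces the width $\delta$ by
$\delta^{1/\theta+o(1)}$.
\end{Remark}

On a compact convex state space, we also obtain a necessary and sufficient
condition for nonlinear vector fields.

\begin{Theorem}[Controllability criterion]
\label{thm:criterion}
Let $\alpha^*=1$, $T>0$ and $f_0=0$, and let $f_1,\dots,f_m$ be globally Lipschitz.
For a non-empty compact convex invariant set $K$, the following are equivalent:
\begin{itemize}
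\item[(a)] $\overline{\cR_T(x_0)}=K$ for every $x_0\in K$;
\item[(b)] $\ri K\subset\cR_T(x_0)$ for every $x_0\in K$;
\item[(c)] $K$ is the only non-empty closed convex invariant subset of $K$.
\end{itemize}
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:inv}, (b) implies (a) and (a) implies (c). Assume (c). Call a set
\emph{stable} if all the maps $\Phi_P$ send it into itself. The set $K$ is stable.
For $y\in K$, let $S(y)$ be the closure of $\{\Phi_P(y):P\text{ a scheme}\}$. By
(S2) and continuity, $S(y)$ is a compact stable subset of $K$.

By Zorn's lemma, $S(y)$ contains a minimal non-empty compact stable set $Z$. If
$z,z'\in Z$, then $S(z)=Z$ by minimality, so $z'\in S(z)$. By (S3), the segment
$[z,z']$ lies in $S(z)=Z$. Thus $Z$ is convex and invariant, and $Z=K$ by (c). We
have shown that $S(y)=K$ for all $y\in K$.

Let $x_0\in K$ and $w\in\ri K$, and let $A$ be the affine hull of $K$. We may assume
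that $d=\dim A\geq1$. Since $S(w)=K$, there are schemes $P_0,\dots,P_d$ such that
the points $\Phi_{P_i}(w)$ span a simplex whose relative interior contains a closed
ball $B_0$ of $A$, with center $w$ and radius $r_0>0$. Let $p_i(a)>0$ be the
barycentric coordinates of $a\in B_0$. For $0<\eta\leq1$, concatenate the schemes
$(\eta p_i(a))P_i$, $i=0,\dots,d$. The resulting maps $\Theta_a$ are Lipschitz
uniformly in $a$, and
\[
\Theta_a(w)=w+\eta\sum_ip_i(a)\bigl(\Phi_{P_i}(w)-w\bigr)+O(\eta^2)
=w+\eta(a-w)+O(\eta^2),
\]
uniformly in $a$. Fix $\eta$ so that the error is at most $\eta r_0/4$. Since
$S(x_0)=K$, there is a scheme $Q$ with $\Phi_Q(x_0)$ so close to $w$ that
\[
\bigl|\Theta_a(\Phi_Q(x_0))-w-\eta(a-w)\bigr|\leq\eta r_0/2\qquad(a\in B_0).
\]
Lemma~\ref{lem:cover}, with $y=x_0$ and $r=\eta r_0$, gives $w\in\cR_T(x_0)$.
\end{proof}

The next two examples apply Theorem~\ref{thm:orbit}, first without drift and then
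with drift.

\begin{Example}
Let $\alpha^*=1$ and consider $\DD X=U(t)X-XU(t)$, where $X$ is a real symmetric
matrix and the control $U$ is skew-symmetric. The classical orbit consists of the
symmetric matrices with the same eigenvalues as $X(0)$. Its convex hull is the
Schur--Horn orbitope, that is, the set of symmetric matrices whose eigenvalue vector
is majorized by that of $X(0)$ \cite{sanyal}. By Theorem~\ref{thm:orbit}(c), this is
the closure of the reachable set for every $T>0$.
\end{Example}

\begin{Example}
Let $\alpha^*=1$ and $\kappa\geq0$. The moment equations of the Fokker--Planck
equation $\DD\rho=\kappa\rho_{xx}-((u_1+u_2x)\rho)_x$ are
\[
\DD m_j=\kappa j(j-1)m_{j-2}+u_1\,jm_{j-1}+u_2\,jm_j,\qquad j=1,\dots,N,
\]
with $m_0=1$ and $m_{-1}=0$. We claim that this system can be steered exactly, from
any initial vector and in any time $T>0$, to the first $N$ moments of any
probability density for which they are finite.

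Indeed, the flow of the second control field is $m_j\mapsto e^{js}m_j$, which
brings any vector arbitrarily close to zero. The flow of the first one moves zero
along the curve $\Sigma=\{(a,a^2,\dots,a^N):a\in\R\}$. So the closure of every orbit
contains $\Sigma$. The moment vector of a density is interior to $\conv\Sigma$,
because a non-constant non-negative polynomial has a positive integral against the
density. A convex set and its closure have the same interior, so the claim follows
from Theorem~\ref{thm:orbit}(b). With an ordinary time derivative, in contrast,
these two controls keep a Gaussian density Gaussian.
\end{Example}

\subsection{Rigidity when the orders stay away from one}
\label{sub:rigid}

We now study the single-input system in $\mathbb{C}^2\simeq\R^4$
\begin{equation}
\label{osc}
\DD y=iu\,y,\qquad\DD z=2iu\,z,\qquad y(0)=z(0)=1,
\end{equation}
with real control $u$. Its classical orbit is $\{(e^{is},e^{2is}):s\in\R\}$. By
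Lemma~\ref{lem:inv}, $|y|\leq1$ and $|z|\leq1$. Until the end of the proof of
Theorem~\ref{thm:rigid}, we assume that $\alpha^*<1$, and $C$ denotes positive
constants that depend only on $\mu$ and $T$.

\begin{Lemma}[Kernel bounds]
\label{lem:bounds}
For $0<s\leq t\leq4T$,
\begin{gather*}
\nu(t/2)\leq4\nu(t),\qquad \int_0^tr^2\nu(r)\,dr\leq t^3\nu(t),\qquad
\frac{\Lambda(s)}{\Lambda(t)}\leq C\Bigl(\frac st\Bigr)^{\alpha^*/2},\\
\ell(t/2)+t|\ell'(t)|+\Lambda(t)/t\leq C\ell(t),\\
C^{-1}\leq t^2\ell(t)\nu(t)\leq t\ell(t)k(t)\leq\Lambda(t)k(t)\leq1.
\end{gather*}
\end{Lemma}

\begin{proof}
The first two inequalities hold for each power $t^{-1-\alpha}$, and hence for $\nu$.
In the same way, $t\nu(t)\leq k(t)$, $k(t/2)\leq2k(t)$ and
$\int_0^tk\leq tk(t)/(1-\alpha^*)$. The third inequality is Potter's bound
\cite[Theorem~1.5.6]{bingham} for $\Lambda$, which varies regularly at zero with
index $\alpha^*$. The second line follows from Lemma~\ref{lem:kernel}(c) and from
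the convexity bound $t|\ell'(t)|\leq2\ell(t/2)$.

The upper bounds in the last line follow from monotonicity and $k*\ell=1$. For the
lower bound, we split the convolution at $t/2$:
\[
1\leq\Lambda(t/2)k(t/2)+\ell(t/2)\int_0^{t/2}k\leq Ct\ell(t)k(t).
\]
Finally, $t\nu(t)/k(t)$ is continuous and positive, and it tends to $\alpha^*>0$ as
$t\to0^+$. Thus $k(t)\leq Ct\nu(t)$.
\end{proof}

It is convenient to measure time backwards from $T$. Let $\cA$ be the space of
absolutely continuous functions $[0,\infty)\to\mathbb{C}$ that are eventually
constant. For $h\in\cA$ and almost every $r$, put
\[
Dh(r)=-\int_r^\infty k(s-r)h'(s)\,ds=\int_r^\infty\bigl(h(r)-h(q)\bigr)\nu(q-r)\,dq.
\]
Let $d\Pi=\ell(r)\nu(q-r)\,dr\,dq$ on $\{0<r<q\}$. For $\phi,h\in\cA$, define
\[
\cB(\phi,h)=\int_0^\infty\ell\,\phi\,Dh\,dr
=\iint\phi(r)\bigl(h(r)-h(q)\bigr)\,d\Pi,
\qquad
\cE(h)=\iint|h(r)-h(q)|^2\,d\Pi.
\]
The identity $k*\ell=1$ says that $\Pi\{r<s<q\}=1$ for every $s>0$. Hence
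$\iint|h(r)-h(q)|\,d\Pi\leq\|h'\|_{L^1}$. In particular, $\cE(h)$ is finite,
$|\cB(\phi,h)|\leq\|\phi\|_\infty\|h'\|_{L^1}$, and
\begin{equation}
\label{energy}
\cB(1,h)=h(0)-h(\infty),\qquad
2\operatorname{Re}\cB(\bar h,h)=|h(0)|^2-|h(\infty)|^2+\cE(h).
\end{equation}
The second formula follows from the first, applied to $|h|^2$. It is an integrated
form of the usual chain rule identity for non-local derivatives \cite{zacher}.

For $j\geq0$, put $\tau_j=2^{-j}T$ and $W_j=[\tau_j/8,4\tau_j]$. Let $\phi_j$ be the
mean of $\phi$ on $[\tau_j,2\tau_j]$, and let $\cE_j(\phi)$ be the part of the
integral $\cE(\phi)$ in which $q\in W_j$. Then $\sum_j\cE_j(\phi)\leq6\,\cE(\phi)$.

\begin{Lemma}[Two energy estimates]
\label{lem:poincare}
Let $\phi\in\cA$, $j\geq0$ and $\tau=\tau_j$. Then
\begin{equation}
\label{poincare}
\frac1\tau\int_0^{4\tau}|\phi-\phi_j|^2dr
+\tau\nu(\tau)\int_0^{4\tau}\ell\,|\phi-\phi_j|^2dr\leq C\,\cE_j(\phi).
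\end{equation}
If $\phi$ is constant on $[T,\infty)$, then also
\begin{equation}
\label{smooth}
\cE(\phi)\leq C\int_0^Ts\,|\phi'(s)|^2ds.
\end{equation}
\end{Lemma}

\begin{proof}
We have
$|\phi(r)-\phi_j|^2\leq\tau^{-1}\int_\tau^{2\tau}|\phi(r)-\phi(q)|^2dq$. If
$0<r<4\tau$ and $\tau<q<2\tau$, then $\max(r,q)\in W_j$ and
\[
\ell(r)\nu(\tau)\leq16\,\ell(\min(r,q))\,\nu(|q-r|).
\]
This bounds the second term of \eqref{poincare}. The first term is at most $C$ times
the second, because $\tau^2\nu(\tau)\ell(4\tau)\geq C^{-1}$.

For \eqref{smooth}, we first show that
\[
\Pi\{r<a,\ q>b\}\leq C(a/b)^{\alpha^*/2}\qquad(0<a\leq b\leq T).
\]
The left side never exceeds one. If $a\leq b/2$, it is at most
$\Lambda(a)k(b/2)\leq\Lambda(a)/\Lambda(b/2)$, and Lemma~\ref{lem:bounds} applies.
Now put $q'=\min(q,T)$. For $0<s<T$, it follows that
\[
\iint_{r<s<q}\ln\frac{q'}{r}\,d\Pi
=\int_0^s\Pi\{r<a,\,q>s\}\frac{da}{a}
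+\int_s^T\Pi\{r<s,\,q>b\}\frac{db}{b}\leq C.
\]
For $r<T$, the Cauchy--Schwarz inequality gives
$|\phi(r)-\phi(q)|^2\leq\ln(q'/r)\int_r^{q'}s|\phi'(s)|^2ds$. Integrating against
$\Pi$ and using Fubini's theorem, we obtain \eqref{smooth}.
\end{proof}

The next estimate is a weighted version of the sector condition for non-symmetric
Dirichlet forms \cite{ma}.

\begin{Lemma}[Weighted sector inequality]
\label{lem:sector}
Let $\phi,h\in\cA$, with $h(0)=0$ and $h=0$ on $[T,\infty)$. Then
\[
|\cB(\phi,h)|\leq C\,\cE(\phi)^{1/2}N(h),
\qquad\text{where}\quad
N(h)^2=\cE(h)+\int_0^T|h(r)|^2\frac{dr}{r}.
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: the inequality without weight.} For a compactly supported absolutely
continuous function $w$ on $\R$, define $Dw$ by the same formula as above and put
\[
[w]^2=\iint_{r<q}|w(r)-w(q)|^2\nu(q-r)\,dr\,dq
=\frac1\pi\int_\R\operatorname{Re}\Psi(i\omega)\,|\hat w(\omega)|^2d\omega.
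\]
For two such functions, the theorems of Plancherel and Fubini give
\[
\int_\R w_1Dw_2\,dr
=\frac1{2\pi}\int_\R\hat w_1(-\omega)\,\hat w_2(\omega)\,\Psi(-i\omega)\,d\omega.
\]
Fubini's theorem applies because $\hat w_1\hat w_2=O(\omega^{-2})$ and
$\int_0^\infty|1-e^{i\omega s}|\nu(s)ds=O(1+|\omega|^{\alpha^*})$. We have
\[
|\Psi(\pm i\omega)|\leq\int|\omega|^\alpha d\mu
\leq\frac{\operatorname{Re}\Psi(i\omega)}{\cos(\pi\alpha^*/2)},
\]
and therefore
\begin{equation}
\label{sector}
\Bigl|\int_\R w_1Dw_2\,dr\Bigr|\leq C\,[w_1]\,[w_2].
\end{equation}

\emph{Step 2: cut-off functions.} Fix $j$ and write $\tau=\tau_j$. Let $\zeta$ be
Lipschitz and supported in $W_j$, with $|\zeta|+\tau|\zeta'|\leq C$. We claim that,
for $w\in\cA$,
\begin{equation}
\label{cutoff}
\ell(\tau)\,[\zeta w]^2\leq C\,N_j(w)^2,
\qquad N_j(w)^2:=\cE_j(w)+\frac1\tau\int_{W_j}|w|^2dr.
\end{equation}
If $r,q\in W_j$, then the increment of $\zeta w$ between $r$ and $q$ is at most
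$C|w(r)-w(q)|+|\zeta(r)-\zeta(q)||w(q)|$ in modulus. If exactly one of the two
points, say $s$, lies in $W_j$, then its modulus is $|\zeta(r)-\zeta(q)||w(s)|$. The
claim follows because $\ell(\tau)\leq C\ell(r)$ on $W_j$ and, by
Lemma~\ref{lem:bounds},
\[
\int_0^\infty\min(1,s^2/\tau^2)\,\nu(s)\,ds
\leq\tau\nu(\tau)+k(\tau)\leq\frac{2}{\tau\ell(\tau)}.
\]

\emph{Step 3: summation over scales.} Let $\chi_j$ be the piecewise affine hat
function supported in $[\tau_j/2,2\tau_j]$ with $\chi_j(\tau_j)=1$. Then
$\sum_{j\geq0}\chi_j=1$ on $(0,T]$. Since $h(0)=0$, the total variation of
$h-\sum_{j\leq J}\chi_jh$ tends to zero as $J\to\infty$. Also $\cB(1,\chi_jh)=0$ by
\eqref{energy}. Hence
\[
\cB(\phi,h)=\sum_{j\geq0}\cB(\phi-\phi_j,\chi_jh).
\]
Fix $j$ and write $\tau=\tau_j$. Let $\eta$ be a cut-off function supported in
$W_j$, equal to one on $[\tau/4,2\tau]$, with $0\leq\eta\leq1$ and
$|\eta'|\leq8/\tau$. Put $\zeta=\eta\ell/\ell(\tau)$, which is admissible in Step 2
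by Lemma~\ref{lem:bounds}. Since $D(\chi_jh)$ vanishes for $r>2\tau$,
\[
\cB(\phi-\phi_j,\chi_jh)
=\ell(\tau)\int_\R\zeta\,(\phi-\phi_j)\,D(\chi_jh)\,dr
+\int_0^{\tau/4}\ell\,(1-\eta)(\phi-\phi_j)\,D(\chi_jh)\,dr.
\]
By \eqref{sector}, \eqref{cutoff} and \eqref{poincare}, the first term is bounded by
$C\cE_j(\phi)^{1/2}N_j(h)$. For $r<\tau/4$, we have
\[
|D(\chi_jh)(r)|\leq\nu(\tau/4)\int|\chi_jh|\leq C\tau\nu(\tau)N_j(h).
\]
By the Cauchy--Schwarz inequality and \eqref{poincare}, the second term is thus
bounded by
\[
C\bigl(\tau\nu(\tau)\Lambda(\tau)\bigr)^{1/2}\cE_j(\phi)^{1/2}N_j(h)
\leq C\,\cE_j(\phi)^{1/2}N_j(h).
\]
We sum over $j$, using $\sum\cE_j(\phi)\leq6\,\cE(\phi)$ and
$\sum N_j(h)^2\leq CN(h)^2$.
\end{proof}

\begin{Theorem}[Rigidity]
\label{thm:rigid}
Let $\alpha^*<1$ and $T>0$. There is a constant $C=C(\mu,T)$ such that, for every
control $u\in PC$, the solution of \eqref{osc} satisfies
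\begin{equation}
\label{rigid}
\bigl|y(T)^2-z(T)\bigr|^2\leq C\bigl(1-|z(T)|^2\bigr).
\end{equation}
\end{Theorem}

\begin{proof}
By continuous dependence, we may assume that $u$ is a step function. Then $y$ and
$z$ are absolutely continuous. To see this, use the norm
$\|w\|=|w(0)|+\int_0^Te^{-\beta t}|w'|dt$ on absolutely continuous functions. The
function $uw$, extended by zero to $t<0$, has bounded variation, and
$(\ell*(uw))'=\ell*d(uw)$. Hence $\|\ell*(uw)\|\leq C_u\|w\|/\Psi(\beta)$, and the
contraction principle applies in this space for large $\beta$.

From now on, we write $y(r)$ and $z(r)$ for the values at time $T-r$, and we put
$y=z=1$ and $u=0$ for $r\geq T$. Then $y,z\in\cA$, and almost everywhere
\[
Dy=iuy,\qquad Dz=2iuz.
\]
Let $\varepsilon=1-|z(0)|^2$. We must show that
$|y(0)^2-z(0)|^2\leq C\varepsilon$. Since the left side is at most $4$, we may
assume that $\varepsilon$ is smaller than a positive constant depending on $\mu$ and
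$T$.

\emph{Step 1: the averages of $z$ are close to the unit circle.} The function
$\bar zDz$ is purely imaginary. Applying \eqref{energy} to $z(s+\cdot)$, we get
\begin{equation}
\label{defect}
1-|z(s)|^2=\iint_{s<r<q}|z(r)-z(q)|^2\,\ell(r-s)\,\nu(q-r)\,dr\,dq.
\end{equation}
In particular, $\cE(z)=\varepsilon$. Only $r\leq T$ contributes to \eqref{defect}.
For such $r$, the mean of $\ell(r-s)\mathbf{1}_{s<r}$ over $s\in[\tau_j,2\tau_j]$ is
at most $C\ell(r)$. Indeed, it is at most $\Lambda(\tau_j)/\tau_j$ if
$r\leq4\tau_j$, and at most $\ell(r/2)$ otherwise. Hence the mean of $1-|z|^2$ on
$[\tau_j,2\tau_j]$ is at most $C\varepsilon$. Together with \eqref{poincare}, this
gives
\begin{equation}
\label{averages}
1-|z_j|^2\leq C\varepsilon\quad(j\geq0),\qquad
\sum_{j\geq0}|z_{j+1}-z_j|^2\leq C\varepsilon.
\end{equation}
As $\varepsilon$ is small, we have $|z_j|\geq3/4$ and $|z_{j+1}-z_j|\leq1/4$ for all
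$j$.

\emph{Step 2: an approximate square root of $z$.} We lift the averages of $z$, an
idea familiar from degree theory for maps of small mean oscillation \cite{brezis}.
Note that $z_0=1$. Choose $c_0=1$ and, recursively, $c_j$ with $c_j^2=z_j$ and
$\operatorname{Re}(c_{j+1}\bar c_j)\geq0$. Then $|c_{j+1}+c_j|\geq1$, so
$|c_{j+1}-c_j|\leq|z_{j+1}-z_j|$. Let $\gamma$ equal one on $[T,\infty)$ and be
affine on each $[\tau_{j+1},\tau_j]$, with $\gamma(\tau_j)=c_j$. Then
$1/2\leq|\gamma|\leq1$. Since $\sum|z_{j+1}-z_j|\leq2\|z'\|_{L^1}$, the function
$\gamma$ extends to an element of $\cA$, with $\gamma(0)^2=z(0)$. By \eqref{smooth}
and \eqref{averages},
\[
\cE(\gamma)\leq C\sum_j|c_{j+1}-c_j|^2\leq C\varepsilon.
\]
Put $h=z-\gamma^2$. It vanishes at zero and on $[T,\infty)$, and
$\cE(h)\leq2\cE(z)+8\cE(\gamma)$. On $[\tau_{j+1},\tau_j]$, we have
$|h|\leq|z-z_j|+2|c_{j+1}-c_j|$. So \eqref{poincare} and \eqref{averages} give
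$\int_0^T|h|^2dr/r\leq C\varepsilon$. Since $h$ and $1/\gamma$ are bounded by $2$,
we conclude that
\begin{equation}
\label{small}
\cE(\gamma)+N(h)^2+N(h/\gamma)^2\leq C\varepsilon.
\end{equation}

\emph{Step 3: elimination of the control.} Put
\[
e=y-z/\gamma=y-\gamma-h/\gamma.
\]
Then $e\in\cA$, $|e|\leq3$ and $e(\infty)=0$. The two equations give
$Dy=iue+Dz/(2\gamma)$. Moreover,
\[
D(\gamma^2)(r)-2\gamma(r)D\gamma(r)
=-\int_r^\infty\bigl(\gamma(r)-\gamma(q)\bigr)^2\nu(q-r)\,dq.
\]
Since $z=\gamma^2+h$, it follows that
\[
De=iue+\frac{Dh}{2\gamma}-D\Bigl(\frac h\gamma\Bigr)
-\frac1{2\gamma}\int_r^\infty\bigl(\gamma(r)-\gamma(q)\bigr)^2\nu(q-r)\,dq.
\]
We multiply by $\ell\bar e$, integrate and take real parts. The term containing $u$
disappears. By \eqref{energy},
\[
|e(0)|^2+\cE(e)
\leq|\cB(\bar e/\gamma,h)|+2|\cB(\bar e,h/\gamma)|+C\cE(\gamma).
\]
We have $\cE(\bar e/\gamma)\leq C(\cE(e)+\cE(\gamma))$. Lemma~\ref{lem:sector} and
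\eqref{small} therefore give
\[
|e(0)|^2+\cE(e)\leq C\bigl(\cE(e)+\varepsilon\bigr)^{1/2}\varepsilon^{1/2}
+C\varepsilon\leq\tfrac12\cE(e)+C\varepsilon.
\]
As $\cE(e)$ is finite, $|e(0)|^2\leq C\varepsilon$. Finally,
$e(0)=y(0)-\gamma(0)$ and $\gamma(0)^2=z(0)$, so $|y(0)^2-z(0)|\leq2|e(0)|$.
\end{proof}

System \eqref{osc} consists of two Fourier modes of the transport equation
\begin{equation}
\label{transport}
\DD\rho+u(t)\,\partial_x\rho=0\quad\text{on }\R,\qquad
\rho(0)=\text{the Dirac mass at }0.
\end{equation}
We understand \eqref{transport} in the Fourier sense: the functions
$z_\xi(t)=\int e^{i\xi x}\rho(t,dx)$ solve $\DD z_\xi=i\xi uz_\xi$ with
$z_\xi(0)=1$. For every $\mu$, this defines a probability measure $\rho(t)$. Indeed,
$z_\xi(t)$ is continuous in $\xi$ and equals one at $\xi=0$. By Lemma~\ref{lem:inv},
each finite matrix $(z_{\xi_a-\xi_b}(t))_{a,b}$ lies in the closed convex hull of
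the positive semidefinite matrices $(e^{i(\xi_a-\xi_b)s})_{a,b}$, $s\in\R$. So
Bochner's theorem applies.

\begin{Theorem}[Characterization of the order distributions]
\label{thm:dichotomy}
Let $\mu$ be a non-zero finite positive measure on $(0,1)$ and let $T>0$. The
following are equivalent:
\begin{itemize}
\item[(a)] $\alpha^*=1$;
\item[(b)] $\overline{\cR_T(x_0)}=\overline{\conv}\,\cO(x_0)$ for every driftless
system with affine vector fields and every $x_0$;
\item[(c)] the reachable set of \eqref{osc} at time $T$ has convex closure;
\item[(d)] the terminal states $\rho(T)$ of \eqref{transport}, for $u\in PC$, are
weakly dense in the set of probability measures on $\R$.
\end{itemize}
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:orbit}, (a) implies (b), and (b) clearly implies (c).

We show that (a) implies (d). Consider a probability measure with masses $p_j>0$ at
finitely many points $a_j$. The scheme that Lemma~\ref{lem:comb} builds from the
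numbers $\pm a_j$ and $p_j$ does not depend on $\xi$. By Lemma~\ref{lem:end}, a single
family of controls therefore gives $z_\xi(T)\to\sum p_je^{i\xi a_j}$ for all $\xi$.
L\'evy's continuity theorem gives weak convergence. Since finitely supported measures
are weakly dense, (d) follows.

Now let $\alpha^*<1$. By \eqref{rigid}, the point $(0,1)$ is not in the closure of
the reachable set of \eqref{osc}. The measure with mass $1/2$ at each of $0$ and
$\pi$ has Fourier coefficients $(0,1)$ at $\xi=1,2$. Hence (d) fails.

To see that (c) fails, note that $(0,1)$ is the midpoint of the reachable point
$(1,1)$ and the point $(-1,1)$. It suffices to show that the latter is a limit of
reachable points. Let $\Omega=\operatorname{diag}(i,2i)$, let $b$ be reached by a
control $u$, and let $\eta>0$. Replace $u$ on $[T-\delta,T]$ by the constant
$\eta/\Lambda(\delta)$. As $\delta\to0^+$, the new trajectory $x=(y,z)$ satisfies
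\[
x(t)=b+o(1)+\frac{\eta}{\Lambda(\delta)}\int_{T-\delta}^t\ell(t-s)\,\Omega x(s)\,ds,
\]
uniformly on $[T-\delta,T]$. Since $|x|\leq\sqrt2$, for small $\delta$ we get
$x(t)=b+O(\eta)$ on this interval. It follows that
$x(T)=e^{\eta\Omega}b+O(\eta^2)$ for small $\delta$, with an absolute constant. We
repeat this $J$ times, with $\eta=\pi/J$, starting from $b=(1,1)$. As
$e^{\eta\Omega}$ is unitary, we reach a point within $O(1/J)$ of
$e^{\pi\Omega}(1,1)=(-1,1)$.
\end{proof}

\begin{Remark}
The intermediate order that the mean value theorem provides in \cite{NT20,NT21}
depends on the time and on the trajectory. When $\alpha^*=1$, no fixed order can
reproduce the reachable sets of the system. The point $(0,1)$ is then approximately
reachable for \eqref{osc}. It is not approximately reachable for the ordinary
derivative, nor for any finite positive combination of Caputo derivatives with
orders in $(0,1)$.
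\end{Remark}

\subsection{Conditions for global optimality}
\label{sub:opt}

Consider the problem
\begin{equation}
\tag{OC}\label{oc}
V(x(T))+\int_0^TL(t,x(t),u(t))\,dt\longrightarrow\max,
\end{equation}
subject to \eqref{cs} with $u\in PC$. We assume that $V\in C^1$, that $L$ is
continuous, and that $|L(t,x,u)|\leq c(x)(1+|u|)$ for a continuous function $c$.
Part (a) below gives a condition at the terminal time that involves a whole orbit.
Part (b) gives a necessary and sufficient condition for bilinear dynamics, which in
general do not satisfy the joint concavity in $(x,u)$ required in \cite{NT20}.

\begin{Theorem}
\label{thm:opt}
Let $\alpha^*=1$, and let $V$ and $L$ be as above.
\begin{itemize}
\item[(a)] If $(x^*,u^*)$ is optimal for \eqref{oc}, then $x^*(T)$ maximizes $V$ on
$\conv\cO(x^*(T))$. In particular,
\begin{equation}
\label{support}
\nabla V(x^*(T))\cdot\bigl(w-x^*(T)\bigr)\leq0
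\end{equation}
for all $w\in\cO(x^*(T))$.
\item[(b)] Let $L=0$ and $f_0=0$, and let $f_1,\dots,f_m$ be affine. Then the
supremum in \eqref{oc} is the supremum of $V$ on $\conv\cO(x_0)$. If $V$ is also
concave, then an admissible pair $(x^*,u^*)$ is optimal if and only if
\eqref{support} holds for all $w\in\cO(x_0)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $w\in\conv\cO(x^*(T))$, and take a scheme $P$ with $\Phi_P(x^*(T))=w$. The
trajectories of $(u^*)^{P,\delta}$ agree with $x^*$ up to time $T-2\delta$. By
Lemma~\ref{lem:end}, they stay bounded as $\delta\to0^+$, and their end-points tend
to $w$. By \eqref{L1} and the growth condition, the integral in \eqref{oc} tends to
its value at $(x^*,u^*)$. Optimality gives $V(w)\leq V(x^*(T))$. Differentiating
along segments that start at $x^*(T)$ gives \eqref{support}.

The first claim in (b) follows from Theorem~\ref{thm:orbit}(c). Thus a pair is
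optimal exactly when its end-point maximizes $V$ on $\overline{\conv}\,\cO(x_0)$. For
concave $V$, this is equivalent to \eqref{support} on that set. As \eqref{support} is
affine in $w$, it suffices to require it on $\cO(x_0)$.
\end{proof}

\begin{Example}
Let us maximize $-|y(T)|^2-|z(T)-1|^2$ subject to \eqref{osc}. If $\alpha^*<1$, then
the supremum is strictly negative, by Theorem~\ref{thm:rigid}. If $\alpha^*=1$, then
it is zero, by Theorem~\ref{thm:opt}(b). In that case, rule (S3) with $\theta=1/2$,
applied to $v=\pi$, gives an explicit maximizing family. Choose $\delta'$ with
$\ell(\delta')=2\ell(\delta)$, and take $u=\pi/(\delta'\ell(\delta'))$ on
$[T-2\delta,T-2\delta+\delta')$ and $u=0$ elsewhere. As $\delta\to0^+$, the pulse
carries the state from $(1,1)$ to $(-1,1)$, and the memory then brings it halfway
back along the chord.
\end{Example}

\section{Conclusion}
\label{sec:conc}

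With unconstrained controls, the reachable sets of all driftless distributed-order
systems with affine vector fields fill the convex hulls of the classical orbits, up
to their relative boundaries, exactly when the orders accumulate at one. For such
orders and systems, maximizing a concave terminal payoff becomes a
finite-dimensional convex problem. Three questions remain open: to describe the whole
reachable set for non-affine vector fields; to describe it for bilinear systems when
$\alpha^*<1$; and to find the smallest control amplitude that achieves a given
accuracy in Theorem~\ref{thm:orbit}.

\end{document}
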